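# Adaptive Doubly Robust Estimation of Causal Effect on CVR: All Attainable Rates under Unknown Smoothness and Nuisance Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a continuous treatment on the post-click conversion rate (CVR) is a dose–response curve. Dan, Li, Deng and Wang (2026) estimate it at the rate $n^{-1/3}\sqrt{\log n}$ plus products of sup-norm nuisance errors. General doubly robust learners improve the first term. When the nuisance fits are accurate only in mean square, however, their remainder can be of first order.

We construct a clipped targeted estimator that knows neither the smoothness $s$ of the curve nor the accuracy of the fits. If the product of the root-mean-square nuisance errors is $n^{-\gamma}$, its $L^2$ error is of order
$$n^{-s/(2s+1)}+n^{-\left(1-\sqrt{(1-2\gamma)_+}\right)/2}.$$
No estimator that adapts to $s$ when the weights are known can improve this rate. Under the assumptions of Dan et al., the same estimator replaces their leading term by $n^{-2/5}$, needs only $L^4$ errors for their remainder, and uses no sample splitting.

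These results follow from a complete description of adaptation under every $L^p$ loss, $1\le p<\infty$. Every estimator is dominated, up to a constant, by one member of our family, simultaneously over all smoothness levels, nuisance norms and nuisance accuracies. For $p>2$, the optimal adaptive exponent can be discontinuous in $\gamma$.

## 1 Introduction

A platform that sets the value of a coupon wants to know how that value affects purchases among users who click. Let $A\in[0,1]$ be the treatment and $X$ the covariates. Let $Y_1$ and $Y_2\le Y_1$ indicate a click and a conversion. Dan et al. (2026) study the curve
$$\psi(a)=\mathbb E\big[\mathbb P(Y_2(a)=1\mid Y_1(a)=1,X)\big].$$
Their main result (Theorem 5.1) concerns a targeted regularization estimator. After its four remainder terms are factored, it reads
$$\|\hat\psi^{\rm tr}-\psi\|_2=O_p\big(n^{-1/3}\sqrt{\log n}+(r_1+r_2)(r_2+r_3)\big).\tag{1}$$
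Here $r_1,r_2,r_3$ are sup-norm rates for the treatment density and for the regressions of $Y_1$ and $Y_2$. We read the norm on the left as that of $L^2[0,1]$, as in Nie et al. (2021), on whom the proof relies.

The best general bound has the form "oracle regression rate plus $\|R\|_2$", where $R(a)$ is the doubly robust bias at dose $a$ (Bonvini and Kennedy, 2022). This leaves two difficulties.

First, training a network typically controls its mean-square error. That bounds $\|R\|_1$ by a product of errors, but $\|R\|_2$ can be as large as the square root of that product. This happens when the errors concentrate on a narrow range of doses.

Second, the smoothness of $\psi$ is unknown. A narrow bump in the data may be a feature of a rough curve or a bias added to a smooth one. An adaptive method has to decide which bumps to keep without knowing how accurate the fits are.

We determine exactly how well this can be done. Our contributions are as follows.

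(1) We construct a family of clipped targeted estimators and prove a finite-sample bound for every $L^p$ loss, $p<\infty$, and every nuisance norm from $L^2$ to $L^\infty$ (Theorem 5.1). It improves (1), requires no smoothness of the nuisance functions, and allows rare clicks and in-sample nuisance fits.

(2) We prove that the family is complete up to constants: it contains an estimator at least as good as any given one on all models at once (Theorem 6.1). This yields the sharp square-root exponent in the abstract and a transition at $p=2$ (Corollaries 6.2 and 6.3).

(3) We show that standard second stages lose powers of $n$ (Proposition 6.4). For $s=2$ and root-mean-square nuisance errors $n^{-0.24}$, our estimator attains $n^{-0.4}$ without knowing either number. The best linear smoother is no faster than $n^{-0.384}$, and an adaptive regression of the pseudo-outcomes is no faster than $n^{-0.24}$.

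## 2 Related Works

### 2.1 Doubly Robust Estimation and Targeted Regularization

Targeted regularization is due to Shi et al. (2019). It was extended to continuous treatments by Nie et al. (2021), to exponential families by Li et al. (2025), and to CVR by Dan et al. (2026). Regression on doubly robust pseudo-outcomes is studied by Kennedy et al. (2017), Semenova and Chernozhukov (2021), and Bonvini and Kennedy (2022). Our linear building block is a projected estimator of this kind; see also Li et al. (2025).

Foster and Syrgkanis (2023) discuss the gap between $L^4$ and $L^2$ nuisance errors. When the target class is known, sup-norm interpolation narrows this gap, as in Nie and Wager (2021). For a known Hölder ball, that argument gives the power $(2s+1)/(2s+2)$ of the error product. We recover this power as a special case and do not claim it as new.

Faster rates are possible under smoothness in the covariates (Bonvini and Kennedy, 2022; Kim and Wang, 2026; Zhang et al., 2026). We make no such assumption.

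### 2.2 Structure-Agnostic Optimality

Balakrishnan et al. (2023) introduced minimax analysis with the nuisance fits treated as black boxes. Jin and Syrgkanis (2024) and Bonvini et al. (2024) treat average effects, and Gu et al. (2026) use access to the learner's function class. These works concern scalar targets. Our lower bound uses the random-sign mixtures of this literature, which go back at least to Robins et al. (2009).

### 2.3 Adaptation under Contamination

A bias that is small only in $L^1$ resembles Huber contamination of a density. The power $(2s+1)/(2s+2)$ also appears in that problem (Uppal et al., 2020; Zhang and Ren, 2023). Liu and Gao (2019), for pointwise loss, and Zhang and Ren (2023), for $L^p$ loss, show that the minimax rate cannot be attained when both smoothness and contamination are unknown. Our selection rule is that of Lepskii (1991).

**Research gap:** We know of no earlier work that determines which rates remain attainable for a causal curve when its smoothness and the nuisance accuracy are both unknown.

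## 3 Problem Formulation and Notations

**Notation.** We observe $n$ i.i.d. copies of $Z=(X,A,Y_1,Y_2)\sim\mathbb P$, with empirical measure $\mathbb P_n$. The norm $\|\cdot\|_p$ is that of $L^p[0,1]$. We write $\operatorname{Rad}_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|n^{-1}\sum_i\sigma_if(Z_i)|$, where the $\sigma_i$ are independent random signs. Function classes are assumed countable or pointwise separable. With $j=\lceil s\rceil-1$, the Hölder class $\Sigma(s,L)$ consists of functions satisfying
$$|f^{(j)}(a)-f^{(j)}(a')|\le L|a-a'|^{s-j}.$$

Let $\pi(a\mid x)$ be the treatment density and $\mu_i(x,a)=\mathbb E(Y_i\mid X=x,A=a)$. Put
$$g=\pi\mu_1,\qquad q=\mu_2/\mu_1.$$
A nuisance fit is a triple $\hat\eta=(\hat\pi,\hat\mu_1,\hat\mu_2)$, with $\hat g$ and $\hat q$ defined in the same way.

Fix known constants $B\ge3$ and $L>0$, an integer $\ell\ge1$, and a loss index $p\in[1,\infty)$. Let $\lambda\in(0,1]$ be a known click scale, which may depend on $n$. The effective sample size is $N=n\lambda$, and we assume $N\ge2$. Our assumptions are:

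(i) **Unconfoundedness.** Consistency holds, and $A$ is independent of the potential outcomes given $X$.

(ii) **Overlap.** We have $1/B\le\pi,\hat\pi\le B$, $\ \lambda/B\le\mu_1,\hat\mu_1\le\lambda$, and $0\le\hat\mu_2\le\hat\mu_1$.

(iii) **Smoothness of the curve.** We have $\psi\in\Sigma(s,L)$ for an unknown $s\in(0,\ell]$.

Under (i) and (ii), $\psi(a)=\mathbb E\,q(X,a)$. The setting of Dan et al. corresponds to $\lambda=1$. Unless stated otherwise, the positive constants $c,C$ depend only on $(B,L,\ell,p)$.

## 4 Doubly Robust Estimation

### 4.1 Plug-in Estimator and Nuisance Errors

The plug-in estimator is $\hat\psi^{\text{plug-in}}(a)=\mathbb P_n\hat q(X,a)$. We measure the two errors that matter at dose $a$ by
$$u(a)^2=\int\Big(\frac g{\hat g}-1\Big)^2(x,a)\,d\mathbb P(x),\qquad v(a)^2=\int(q-\hat q)^2(x,a)\,d\mathbb P(x).$$
The plug-in bias can be as large as $v(a)$. For $k\in[1,\infty]$, define the error product
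$$\delta_k=\|u\|_{2k}\|v\|_{2k}.$$

Assumption (ii) gives
$$\Big|\frac g{\hat g}-1\Big|\le C\Big(|\hat\pi-\pi|+\frac{|\hat\mu_1-\mu_1|}\lambda\Big),\qquad |q-\hat q|\le C\,\frac{|\hat\mu_1-\mu_1|+|\hat\mu_2-\mu_2|}\lambda.$$
Let $r_1,r_2,r_3$ be the $L^{2k}(\mathbb P)$ norms of $\hat\pi-\pi$, $(\hat\mu_1-\mu_1)/\lambda$ and $(\hat\mu_2-\mu_2)/\lambda$. By Jensen's inequality and overlap,
$$\delta_k\le C(r_1+r_2)(r_2+r_3).\tag2$$
Thus $k=\infty$ corresponds to (1), and $k=1$ corresponds to mean-square accuracy.

### 4.2 The Projected Doubly Robust Estimator

The weighted residual in the influence function of Dan et al. simplifies to
$$S_{\hat\eta}(Z)=\frac{Y_2-\hat q(X,A)Y_1}{\hat g(X,A)}.$$
For a bounded function $h$ of the dose, define
$$\Gamma_{\hat\eta}h(Z)=h(A)S_{\hat\eta}(Z)+\int_0^1h(a)\hat q(X,a)\,da.$$

**Lemma 4.1.** *Under (i) and (ii), $\mathbb P\Gamma_{\hat\eta}h=\int_0^1h\,(\psi+R)$, where*
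$$R(a)=\int\Big(\frac g{\hat g}-1\Big)(q-\hat q)(x,a)\,d\mathbb P(x).$$
*Moreover, $\|R\|_k\le\delta_k$, $\ |\Gamma_{\hat\eta}h|\le C\|h\|_\infty/\lambda$, and $\mathbb P(\Gamma_{\hat\eta}h)^2\le C\|h\|_2^2/\lambda$.*

Let $V_j$ be the space of piecewise polynomials of degree less than $\ell$ on the $2^j$ dyadic cells of $[0,1]$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. Define
$$\tilde\psi_j=\Pi_j\hat\psi^{\text{plug-in}}+\operatorname*{argmin}_{f\in V_j}\big\{\|f\|_2^2-2\mathbb P_n[f(A)S_{\hat\eta}]\big\},\qquad \varepsilon_j=\sqrt{2^j/N}.$$
The minimization plays the role of targeted regularization. We have $\int\tilde\psi_jh=\mathbb P_n\Gamma_{\hat\eta}h$ for all $h\in V_j$. In particular, $\tilde\psi_{j'}=\Pi_{j'}\tilde\psi_j$ for $j'\le j$.

To allow in-sample fits, let $\mathcal H$ be a nonrandom class of fits satisfying (ii). Fix $\hat\eta_0\in\mathcal H$ and put
$$\mathfrak R=\operatorname{Rad}_n\{S_{\hat\eta}-S_{\hat\eta_0}:\hat\eta\in\mathcal H\}+\operatorname{Rad}_n\{\hat q-\hat q_0:\hat\eta\in\mathcal H\}.$$
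The estimator never uses $\mathcal H$. If the fit comes from independent data, we condition on those data and take $\mathcal H$ to be a singleton, so that $\mathfrak R=0$.

**Theorem 4.2.** *Under (i) and (ii), the following holds with probability at least $1-1/N$. For every $\hat\eta\in\mathcal H$ and every $J$ with $N^{1/(2\ell+1)}\le2^J\le N$,*
$$\tilde\psi_J=\Pi_J(\psi+R)+U_J+W_J,\qquad\|U_J\|_p\le C\varepsilon_J,\qquad\|W_J\|_1\le C\mathfrak R.$$

Overfitting therefore has the same form as the bias from mean-square nuisance errors: it is small in $L^1$. A single clipping step will control both.

## 5 An Adaptive Framework Based on Clipped Targeting

A **benchmark** is any function $b:(0,\ell]\to(0,\infty]$ such that
$$b(t)\ge b_\circ(t):=N^{-t/(2t+1)}.$$
It specifies the accuracy we require at smoothness $t$ when there is no nuisance bias. The default choice is $b_\circ$. For $\delta\ge0$, define
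$$\theta_k(t)=\frac{t+1/p}{t+1/\min(k,p)},\qquad \Phi^b_k(\delta)=\sup\big\{\delta^{\theta_k(t)}:\ t\in(0,\ell],\ \delta^{\theta_k(t)}>b(t)\big\},$$
with $\sup\emptyset=0$. The function $\Phi_k^b$ is nondecreasing.

To interpret it, note that a $t$-smooth bump with $L^k$ norm $\delta$ can have $L^p$ norm of order $\delta^{\theta_k(t)}$. If this exceeds $b(t)$, the benchmark forces us to keep the bump, even though it may be bias.

The estimator has three steps.

**Step 1: scales.** Let $\mathcal J$ be the set of integers $J$ such that $b(t)\le\varepsilon_J\le1$ for some $t$. For $J\in\mathcal J$, put
$$t_J=\inf\{t:b(t)\le\varepsilon_J\},\qquad m_J=\varepsilon_J^{1/(t_J+1/p)},$$
$$J'=\lfloor\log_2(1/m_J)\rfloor,\qquad\tau_J=2^{\ell+1}\ell^2L\,m_J^{t_J}.$$

**Step 2: clipping.** With $\operatorname{clip}_\tau(y)=\max\{-\tau,\min(y,\tau)\}$, form the candidates
$$\hat\psi_J=\tilde\psi_{J'}+\operatorname{clip}_{\tau_J}\big(\tilde\psi_J-\tilde\psi_{J'}\big).$$

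**Step 3: selection.** Let $\kappa=\kappa(B,L,\ell,p)$ be the constant in (A.5), and choose
$$\hat J=\min\big\{J\in\mathcal J:\ \|\hat\psi_J-\hat\psi_I\|_p\le2\kappa\varepsilon_I\text{ for all }I\in\mathcal J,\ I\ge J\big\}.$$
The final estimator $\hat\psi^b$ is $\hat\psi_{\hat J}$ truncated to $[0,1]$. If $\mathcal J$ is empty, set $\hat\psi^b=1/2$.

**Theorem 5.1.** *Assume (i)–(iii), and let $b$ be a benchmark. With probability at least $1-1/N$, simultaneously for all $\hat\eta\in\mathcal H$ and $k\in[1,\infty]$,*
$$\|\hat\psi^b-\psi\|_p\le C\big\{b(s)+\Phi^b_k(\|R\|_k)+\Phi^b_1(\mathfrak R)\big\}.$$
*In particular, $\|R\|_k$ may be replaced by $\delta_k$.*

For the default benchmark and $L^2$ loss, the bound has a closed form. Let
$$\Lambda(\delta)=N^{-1/2}\exp\Big\{\tfrac12\sqrt{\log N\,\log_+(N\delta^2)}\Big\},$$
so that $\Lambda(N^{-\gamma})=N^{-(1-\sqrt{(1-2\gamma)_+})/2}$.

**Corollary 5.2.** *For $p=2$, on the event of Theorem 5.1,*
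$$\|\hat\psi^{b_\circ}-\psi\|_2\le C\Big\{N^{-s/(2s+1)}+\min\big\{\|R\|_2,\ \Lambda(\delta_1)\big\}+\Lambda(\mathfrak R)\Big\}.\tag3$$
*Take $\ell\ge2$. Suppose, as in Dan et al., that $\lambda=1$, that $\mu_1,\mu_2$ have bounded second derivatives in $a$, and that the three fitted classes have Rademacher complexity $O(n^{-1/2})$. Then, for $L$ large enough,*
$$\|\hat\psi^{b_\circ}-\psi\|_2=O_p\big(n^{-2/5}+(r_1+r_2)(r_2+r_3)\big),\tag4$$
*where the $r_i$ need only be $L^4(\mathbb P)$ rates. The error is also $O_p(n^{-2/5})$ whenever the three $L^2(\mathbb P)$ errors are $O_p(n^{-6/25})$.*

The fits may come from any training procedure, including the joint loss of Dan et al. Only the final targeting step is changed.

Other benchmarks express prior knowledge. If $s$ is known, take $b(s)=b_\circ(s)$ and $b=\infty$ elsewhere. If instead a bound $\delta_k\le\delta$ is known, take $b(t)=b_\circ(t)+\delta^{\theta_k(t)}$. For an independent fit with $\delta_k\le\delta$, both choices give the rate
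$$N^{-s/(2s+1)}+\delta^{\theta_k(s)}.\tag5$$

## 6 Optimality and Comparisons

We address three questions.

- **RQ1:** Can an estimator outside the family achieve a better trade-off?
- **RQ2:** What is the exact cost of not knowing the smoothness?
- **RQ3:** Can standard second stages achieve the same rates?

### 6.1 Setup

In this section the fit is fixed, and the covariate space has at least $2n^2$ points. An estimator $\check\psi$ is any function of the data and the fit. Define
$$\operatorname{Risk}(\check\psi;s,k,\delta)=\sup\big(\mathbb E\|\check\psi-\psi\|_p^2\big)^{1/2},$$
where the supremum is over all pairs $(\mathbb P,\hat\eta)$ satisfying (i)–(iii) and $\delta_k\le\delta$. Let $\operatorname{Risk}_0(\check\psi;s)$ be the supremum over the smaller model in which $\hat\pi=\pi$ and $\hat\mu_1=\mu_1$.

### 6.2 All Attainable Rates

**Theorem 6.1.** *There is $c_*>0$, depending only on $(L,\ell,p)$, such that for every estimator $\check\psi$ and all $s,t\in(0,\ell]$, $k\in[1,\infty]$ and $\delta\in[0,1]$,*
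$$\operatorname{Risk}_0(\check\psi;t)\ge c_*b_\circ(t),\qquad \operatorname{Risk}_0(\check\psi;t)+\operatorname{Risk}(\check\psi;s,k,\delta)\ge2c_*\delta^{\theta_k(t)}.\tag6$$
*Consequently, $b=\operatorname{Risk}_0(\check\psi;\cdot)/c_*$ is a benchmark, and for all $(s,k,\delta)$ simultaneously,*
$$\operatorname{Risk}(\hat\psi^b;s,k,\delta)\le C\{b(s)+\Phi_k^b(\delta)\}\le C'\operatorname{Risk}(\check\psi;s,k,\delta).\tag7$$

Up to constants, a risk bound is therefore attainable exactly when it lies above $b(s)+\Phi_k^b(\delta)$ for some benchmark $b$. Taking $t=s$ in (6) shows that (5) is the minimax rate on each single model. The proof uses a known uniform treatment density, so click selection alone creates the full difficulty.

### 6.3 The Cost of Unknown Smoothness

Call $\check\psi$ **oracle-adaptive** if $\operatorname{Risk}_0(\check\psi;t)\le C_0b_\circ(t)$ for all $t\in(0,\ell]$, with $C_0$ independent of $N$. This asks only for the usual adaptive rates when the weights are exact. The estimator $\hat\psi^{b_\circ}$ is oracle-adaptive.

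**Corollary 6.2.** *Let $p=2$. Every oracle-adaptive estimator satisfies*
$$\operatorname{Risk}(\check\psi;s,1,\delta)\ge c\big\{N^{-s/(2s+1)}+\Lambda(\delta)\big\}$$
*for all $s\in(0,\ell]$ and $\delta\in[0,1]$, where $c$ also depends on $C_0$. The estimator $\hat\psi^{b_\circ}$ attains this bound up to a constant.*

For general $p$, put
$$\gamma_p(t)=\frac{t(t+1)}{(2t+1)(t+1/p)}.$$

**Corollary 6.3.** *Fix $s$ and $\gamma>0$. Let $k=1$, $\delta=N^{-\gamma}$ and $N\to\infty$. The rate $N^{-s/(2s+1)}$ is attainable if and only if $\gamma\ge\gamma_p(s)$. It is attainable by an oracle-adaptive estimator if and only if $\gamma\ge\max_{0\le t\le s}\gamma_p(t)$.*

*(a) For $p\le2$, the two conditions coincide.*

*(b) For $p>2$ and $s>1/(\sqrt{p-1}-1)$, the second condition is strictly stronger and reads*
$$\gamma\ge\frac p{(1+\sqrt{p-1})^2}.$$
*Below this threshold, every oracle-adaptive estimator has risk at least of order $N^{-1/(1+\sqrt{p-1})}$. The optimal exponent therefore jumps at the threshold.*

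For example, take $p=5$ and $s=2$. The adaptive exponent is $2/5$ for $\gamma\ge5/9$ and at most $1/3$ for every $\gamma<5/9$.

### 6.4 Comparison with Standard Second Stages

Use the constant fit
$$\hat\pi=1,\qquad\hat\mu_1=\lambda/2,\qquad\hat q=1/2.\tag8$$
Call an estimator **linear** if, at this fit, it has the form $f_0+\sum_iS_{\hat\eta}(Z_i)f_i$, where the functions $f_i$ depend only on $A_1,\dots,A_n$. This includes series and local polynomial doubly robust learners with deterministic tuning. It also includes the targeted regularization of Dan et al. with the fit held fixed and any number of knots.

**Proposition 6.4.** *Let $p=2$ and $\delta=N^{-\gamma}$, with $0<\gamma<1/2$.*

*(a) If $s\ge1/2$, every linear estimator has $\operatorname{Risk}(\check\psi;s,1,\delta)\ge c\,\delta^{2s/(2s+1)}$.*

*(b) Suppose that, uniformly in $\mathbb P$, an estimator satisfies*
$$\big(\mathbb E\|\check\psi-(\psi+R)\|_2^2\big)^{1/2}\le N^{o(1)}\min_j\big\{\|(I-\Pi_j)(\psi+R)\|_2+\varepsilon_j\big\}.$$
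*Then $\operatorname{Risk}(\check\psi;s,1,\delta)\ge c\sqrt\delta$ for large $N$.*

The inequality in (b) is the kind of guarantee that cross-validation on pseudo-outcomes is designed to give (van der Laan and Dudoit, 2003). It forces the estimator to learn the bias together with the curve.

**Table 1.** Exponent $e$ in the worst-case risk $N^{-e}$, for $p=s=2$ and mean-square nuisance errors.

| Method | Knows | $\gamma=12/25$ | $\gamma=3/8$ |
|---|---|---|---|
| Adaptive pseudo-outcome regression | neither | $\le0.24$ | $\le0.1875$ |
| Ours, default benchmark | neither | $0.4$ | $0.25$ |
| Best linear smoother | $s$ and $\gamma$ | $\le0.384$ | $\le0.3$ |
| Ours, as in (5) | $s$ or $\gamma$ | $0.4$ | $0.3125$ |

## 7 Conclusion

Clipping the difference between a fine and a coarse targeted fit improves the guarantee for the CVR dose–response curve. Varying the benchmark gives every attainable trade-off between adaptation to smoothness and robustness to nuisance error.

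The procedure uses known values of $B$, $L$ and $\lambda$, and its constants have not been calibrated empirically. The lower bounds concern models with no smoothness imposed on the nuisance functions. We do not claim that the in-sample term $\Phi_1^b(\mathfrak R)$ is necessary.

## 8 Impact Statement

This work is theoretical. Using it for pricing or advertising decisions requires unconfoundedness and overlap, which must be assessed in each application.

## A Appendix

### A.1 Proof of Lemma 4.1

Since $\mathbb E(Y_2-\hat qY_1\mid X,A)=\mu_1(q-\hat q)$,
$$\mathbb P\Gamma_{\hat\eta}h=\int_0^1h(a)\int\Big\{\frac g{\hat g}(q-\hat q)+\hat q\Big\}\,d\mathbb P(x)\,da=\int_0^1h\,(\psi+R).$$
Cauchy–Schwarz gives $|R|\le uv$, and Hölder's inequality then gives $\|R\|_k\le\delta_k$.

Because $Y_2\le Y_1$ and $0\le\hat q\le1$, we have $|S_{\hat\eta}|\le B^2Y_1/\lambda$. Also, $\mathbb E[h(A)^2Y_1]\le B\lambda\|h\|_2^2$ and $|\int h\hat q\,da|\le\|h\|_2$. These give the last two bounds. ∎

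### A.2 Proof of Theorem 4.2

We use two standard facts.

- **Bousquet's inequality** (Bousquet, 2002). Suppose $|f|\le M$ and $\mathbb Pf^2\le\varsigma^2$ for all $f\in\mathcal F$, and let $Q=\sup_{\mathcal F}|(\mathbb P_n-\mathbb P)f|$. With probability at least $1-e^{-x}$,
$$Q\le2\mathbb EQ+\varsigma\sqrt{2x/n}+3Mx/n.$$
- **Symmetrization and contraction** (Ledoux and Talagrand, 1991). For a fixed bounded function $w$,
$$\mathbb E\sup_{\mathcal F}|(\mathbb P_n-\mathbb P)(wf)|\le2\|w\|_\infty\operatorname{Rad}_n(\mathcal F).$$

**One test function.** Let $Q_h=\sup_{\mathcal H}|(\mathbb P_n-\mathbb P)\Gamma_{\hat\eta}h|$. Write
$$\Gamma_{\hat\eta}h=\Gamma_{\hat\eta_0}h+h(A)(S_{\hat\eta}-S_{\hat\eta_0})+\mathbb E\Big[\frac{h(A)}{\pi(A\mid X)}(\hat q-\hat q_0)(X,A)\,\Big|\,X\Big].$$
Bound the first term by its second moment, using Lemma 4.1. Remove the conditional expectation in the third by Jensen's inequality. Symmetrization and contraction for the last two terms then give
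$$\mathbb EQ_h\le C\|h\|_2/\sqrt N+2B\|h\|_\infty\mathfrak R.\tag{A.1}$$

**Sums of the largest coefficients.** Fix $J$, and put $K=2^J$ and $D=\ell K$. Let $\chi_1,\dots,\chi_D$ be the cellwise Legendre polynomials, scaled so that the $\sqrt K\chi_\nu$ form an orthonormal basis of $V_J$. Each is bounded by $\sqrt{2\ell}$, and each cell supports $\ell$ of them. Hence, for $r\ge1$,
$$\Big\|\sum_\nu x_\nu\chi_\nu\Big\|_r\le\ell\sqrt{2\ell}\,\Big(D^{-1}\sum_\nu|x_\nu|^r\Big)^{1/r}.\tag{A.2}$$
By Lemma 4.1,
$$\tilde\psi_J-\Pi_J(\psi+R)=\sum_\nu x_\nu\chi_\nu,\qquad x_\nu=K(\mathbb P_n-\mathbb P)\Gamma_{\hat\eta}\chi_\nu.$$

For $1\le i\le D$, put
$$y_i=\log(4eD/i)+(2\log N)/i.$$
This sequence is decreasing and at least $1$. Let $h$ be a signed sum of $i$ distinct basis functions. Then $\|h\|_\infty\le C$ and $\|h\|_2^2=i/K$. By (A.1), Lemma 4.1 and Bousquet's inequality, with probability at least $1-e^{-iy_i}$,
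$$KQ_h\le C\big(K\mathfrak R+i\varepsilon_J\sqrt{y_i}+i\varepsilon_J^2y_i\big)\le C_1K\mathfrak R+C_1i\varepsilon_Jy_i.$$
The last step uses $\varepsilon_J\le1$.

There are at most $(2eD/i)^i$ such sums. The total failure probability at level $J$ is therefore at most $\sum_i2^{-i}N^{-2}\le N^{-2}$. There are at most $\log_2N\le N$ levels.

Let $x_1^*\ge\dots\ge x_D^*$ be the ordered values of $|x_\nu|$. With probability at least $1-1/N$, for all $J$, $\hat\eta$ and $i$,
$$\sum_{\nu\le i}x_\nu^*\le C_1K\mathfrak R+C_1i\varepsilon_Jy_i.\tag{A.3}$$

**Splitting the coefficients.** The following argument is a finite-dimensional case of the Lorentz–Shimogaki decomposition (see Bennett and Sharpley, 1988, Chapter 3). Let $\vartheta\ge0$ be the smallest number such that
$$\sum_\nu(x_\nu^*-\vartheta)_+\le C_1K\mathfrak R.$$
Put $U_J=\sum_\nu\operatorname{clip}_\vartheta(x_\nu)\chi_\nu$ and $W_J=\sum_\nu x_\nu\chi_\nu-U_J$. By (A.2), $\|W_J\|_1\le C\mathfrak R$. If $\vartheta=0$, then $U_J=0$ and we are done.

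Otherwise the inequality defining $\vartheta$ is an equality, and $i_0=\#\{\nu:x_\nu^*\ge\vartheta\}\ge1$. For $i\ge i_0$, (A.3) gives
$$i\min(x_i^*,\vartheta)\le\sum_{\nu\le i}\min(x_\nu^*,\vartheta)=\sum_{\nu\le i}x_\nu^*-C_1K\mathfrak R\le C_1i\varepsilon_Jy_i.$$
For $i<i_0$, we have $\min(x_i^*,\vartheta)=\vartheta\le C_1\varepsilon_Jy_{i_0}\le C_1\varepsilon_Jy_i$. Finally,
$$\Big(D^{-1}\sum_iy_i^p\Big)^{1/p}\le\Big(\int_0^1\log^p(4e/z)\,dz\Big)^{1/p}+2\log N\Big(\frac{1+\log D}D\Big)^{1/p}\le C,$$
because $D\ge N^{1/(2\ell+1)}$. By (A.2), $\|U_J\|_p\le C\varepsilon_J$. ∎

### A.3 Proof of Theorem 5.1

**Projection bounds.** The Legendre expansion shows that the kernel of $\Pi_j$ is bounded by $\ell^22^j$ on each cell. Thus $|\Pi_jf|$ is at most $\ell^2$ times the cell average of $|f|$. For $r\in[1,\infty]$, this gives
$$\|\Pi_jf\|_r\le\ell^2\|f\|_r,\qquad\|\Pi_jf\|_p\le\ell^22^{j(1-1/p)}\|f\|_1,\qquad\|\psi-\Pi_j\psi\|_\infty\le2\ell^2L2^{-js}.\tag{A.4}$$
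The last bound follows by subtracting a Taylor polynomial on each cell.

Work on the event of Theorem 4.2, and fix $\hat\eta$ and $k$. Put
$$\varepsilon^*=\max\{b(s),\ \Phi_k^b(\|R\|_k),\ \Phi_1^b(\mathfrak R)\}.$$
We claim that there is $\kappa=\kappa(B,L,\ell,p)$ such that
$$\|\hat\psi_J-\psi\|_p\le\kappa\varepsilon_J\qquad\text{whenever }\varepsilon^*\le\varepsilon_J\le1.\tag{A.5}$$
Any such $J$ lies in $\mathcal J$ and in the range covered by Theorem 4.2. Write $\varepsilon,t,m,\tau$ for $\varepsilon_J,t_J,m_J,\tau_J$. Then $\varepsilon=m^{t+1/p}$, $m\le1$ and $t\le s$.

**Approximation.** If $b(t')\le\varepsilon$, then $N^{-t'/(2t'+1)}\le\varepsilon$, which is equivalent to $2^{-Jt'}\le\varepsilon$. This applies to $t'=s$ and, by passing to the infimum, to $t'=t$. It follows that $m\ge2^{-J}$, so $0\le J'\le J$. Since $2^{-J'}\le2m$, (A.4) yields
$$\|\psi-\Pi_J\psi\|_\infty\le C\varepsilon,\qquad\|\psi-\Pi_{J'}\psi\|_\infty\le\tau.\tag{A.6}$$

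**Nuisance bias.** For every $t'$ with $b(t')\le\varepsilon$, the definition of $\Phi_k^b$ gives
$$\|R\|_k^{\theta_k(t')}\le\max\{b(t'),\ \Phi_k^b(\|R\|_k)\}\le\varepsilon.$$
Pass to the infimum, and put $k'=\min(k,p)$. We obtain $\|R\|_{k'}\le\|R\|_k\le m^{t+1/k'}$. The same argument gives $\mathfrak R\le m^{t+1}$.

Split $R=R_{\rm lo}+R_{\rm hi}$, where $R_{\rm lo}=R\,\mathbf 1\{|R|\le m^t\}$. Then
$$\|R_{\rm lo}\|_p^p\le m^{t(p-k')}\|R\|_{k'}^{k'}\le\varepsilon^p,\qquad\|R_{\rm hi}\|_1\le m^{t(1-k')}\|R\|_{k'}^{k'}\le m^{t+1}.$$
Set $U=U_J+\Pi_JR_{\rm lo}$ and $W=W_J+\Pi_JR_{\rm hi}$. By Theorem 4.2 and (A.4),
$$\tilde\psi_J=\Pi_J\psi+U+W,\qquad\|U\|_p\le C\varepsilon,\qquad\|W\|_1\le Cm^{t+1}.$$

**Clipping.** Put $f=\psi-\Pi_{J'}\psi$ and $z=(\Pi_J\psi-\psi)+(I-\Pi_{J'})(U+W)$. Then
$$\hat\psi_J-\psi=\Pi_{J'}(U+W)+\{\operatorname{clip}_\tau(f+z)-f\}.$$
Since $2^{J'}\le1/m$, the first term has $L^p$ norm at most $C\varepsilon+Cm^{-(1-1/p)}m^{t+1}\le C\varepsilon$.

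By (A.6), $|f|\le\tau$. Therefore
$$|\operatorname{clip}_\tau(f+z)-f|\le\min(|z|,2\tau)\le|\Pi_J\psi-\psi|+|(I-\Pi_{J'})U|+\min\{|(I-\Pi_{J'})W|,2\tau\}.$$
The first two terms on the right have $L^p$ norm at most $C\varepsilon$. The third has $L^p$ norm at most
$$(2\tau)^{1-1/p}\|(I-\Pi_{J'})W\|_1^{1/p}\le Cm^{t(1-1/p)+(t+1)/p}=C\varepsilon.$$
This proves (A.5). The candidates do not depend on $\kappa$, so its use in Step 3 is not circular.

**Selection.** If $\varepsilon^*>1/\sqrt2$, the theorem holds because the loss is at most $1$. Otherwise let $J^*$ be the smallest integer with $\varepsilon_{J^*}\ge\varepsilon^*$. Then $\varepsilon_{J^*}\le\sqrt2\,\varepsilon^*\le1$. By (A.5), $J^*$ passes the test in Step 3, so $\hat J\le J^*$. Hence
$$\|\hat\psi_{\hat J}-\psi\|_p\le\|\hat\psi_{\hat J}-\hat\psi_{J^*}\|_p+\|\hat\psi_{J^*}-\psi\|_p\le3\sqrt2\,\kappa\varepsilon^*.$$
Truncation to $[0,1]$ cannot increase the error. ∎

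### A.4 Proof of Corollary 5.2

For $p=2$ we have $\theta_2\equiv1$, so $\Phi_2^{b_\circ}(\delta)\le\delta$. If $\delta>1$, then $\Lambda(\delta)>1$ and a bound by $\Lambda(\delta)$ is trivial. It thus suffices to show that $\Phi_1^{b_\circ}\le\Lambda$ on $[0,1]$.

Put $w=1/(2t+1)$ and $w_*=\{\log_+(N\delta^2)/\log N\}^{1/2}$. Then
$$\theta_1(t)=\frac1{1+w},\qquad b_\circ(t)=N^{(w-1)/2},\qquad\Lambda(\delta)=N^{(w_*-1)/2}.$$
Also $\delta\le N^{(w_*^2-1)/2}$, and so
$$\frac{\delta^{\theta_1(t)}}{b_\circ(t)}\le N^{(w_*^2-w^2)/(2+2w)}.\tag{A.7}$$
Both inequalities are equalities when $w_*>0$. Only values $w<w_*$ can contribute to $\Phi_1^{b_\circ}(\delta)$. For these, $\delta^{1/(1+w)}\le\delta^{1/(1+w_*)}=\Lambda(\delta)$. This proves (3).

Under the additional assumptions, $q=\mu_2/\mu_1$ has a bounded second derivative in $a$. Thus $\psi\in\Sigma(2,L)$ for $L$ large enough.

On the region defined by (ii), $S_{\hat\eta}$ and $\hat q$ are Lipschitz functions of the three fitted values. Maurer's (2016) inequality states that, for $M$-Lipschitz maps $\phi_i$,
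$$\mathbb E\sup_f\sum_i\sigma_i\phi_i(f(z_i))\le\sqrt2M\,\mathbb E\sup_f\sum_{i,j}\sigma_{ij}f_j(z_i).$$
The classes defining $\mathfrak R$ contain zero, so absolute values cost at most a factor $2$. Hence $\mathfrak R=O(n^{-1/2})$ and $\Lambda(\mathfrak R)=n^{-1/2+o(1)}$. Now (4) follows from $\|R\|_2\le\delta_2$ and (2).

Finally, if $\delta\le Mn^{-12/25}$ with $M\ge1$, then $w_*\le1/5+5\log M/\log n$. Therefore $\Lambda(\delta)\le M^{5/2}n^{-2/5}$. Together with (2) for $k=1$, this proves the last assertion. ∎

### A.5 Proof of Theorem 6.1

Use the fit (8). Let $X$ be uniform on $2n^2$ distinct points $x_{j,\pm}$, $1\le j\le n^2$. Let $A$ be uniform on $[0,1]$ and independent of $X$.

Fix a nonzero smooth function $\varphi:\mathbb R\to[0,1]$ supported in $(0,1)$, and put $G=\varphi^2$. Let $C_G$ bound $G$ and its first $\ell$ derivatives. If $F$ is a signed sum of distinct integer translates of $G$, then for $j<\ell$,
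$$|F^{(j)}(x)-F^{(j)}(y)|\le2C_G\min(1,|x-y|).$$
Consequently, for any $c_0\le\min\{1/16,\ L/(2C_G)\}$,
$$\tfrac12+c_0m^tF(\cdot/m)\in\Sigma(t,L)\qquad\text{for all }m\in(0,1],\ t\in(0,\ell].\tag{A.8}$$

**The first inequality in (6).** Let $K=\lceil N^{1/(2t+1)}\rceil$ and $G_j(a)=G(Ka-j+1)$. For $\omega\in\{\pm1\}^K$, take
$$\mu_1=\lambda/2,\qquad q=\tfrac12+c_0K^{-t}\sum_{j=1}^K\omega_jG_j.\tag{A.9}$$
These laws have exact weights, and $\psi\in\Sigma(t,L)$. Two $n$-sample laws that differ in one sign have Kullback–Leibler divergence at most a numerical constant times $c_0^2NK^{-2t-1}$. This is at most $1/2$ for small $c_0$.

By Assouad's lemma and Pinsker's inequality (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ makes at least $K/4$ errors in expectation for some $\omega$. Estimate $\omega_j$ by the nearer of the two possible curves in $L^1$ on cell $j$. Each error contributes at least $c_0K^{-t-1}\|G\|_1$ to $\|\check\psi-\psi\|_1$. Since $\|\cdot\|_p\ge\|\cdot\|_1$, the risk is at least $cK^{-t}\ge c\,2^{-\ell}b_\circ(t)$.

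**The second inequality in (6).** For $m\in(0,1]$ and $H\in(0,1/16]$, let $\zeta(a)=\sqrt H\varphi(a/m)$. For $\omega\in\{\pm1\}^{n^2}$, put $\sigma(x_{j,\pm})=\pm\omega_j$. Define $\mathbb P_\omega$ by
$$\mu_1=\tfrac\lambda2\{1+\sigma(x)\zeta(a)\},\qquad q=\tfrac12+\sigma(x)\zeta(a).\tag{A.10}$$
Assumption (ii) holds because $B\ge3$. Under $\mathbb P_\omega$,
$$\psi\equiv\tfrac12,\qquad u=v=\zeta,\qquad R=\zeta^2,\qquad\delta_k\le Hm^{1/k}.$$

Let $\bar{\mathbb P}$ have $\mu_1=\lambda/2$ and $q=1/2+\zeta^2$. Its weights are exact, and its curve is $1/2+\zeta^2$. Averaging $\mu_1$ and $\mu_2=\mu_1q$ in (A.10) over the sign gives precisely their values under $\bar{\mathbb P}$. The conditional law of $(Y_1,Y_2)$ is affine in $(\mu_1,\mu_2)$, so it averages in the same way.

Draw $\omega$ uniformly. With probability at least $1/2$, the observed covariates have distinct indices $j$. Given such covariates, their signs are independent. Thus the mixture of the $\mathbb P_\omega^n$ agrees with $\bar{\mathbb P}^n$ on that event. The triangle inequality gives
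$$\mathbb E_{\bar{\mathbb P}}\|\check\psi-\tfrac12-\zeta^2\|_p+\max_\omega\mathbb E_{\mathbb P_\omega}\|\check\psi-\tfrac12\|_p\ge\tfrac12\|\zeta^2\|_p=\tfrac12Hm^{1/p}\|G\|_p.$$

The case $\delta=0$ is trivial, so let $\delta>0$. If $k\le p$, choose $m=\delta^{1/(t+1/k)}$ and $H=c_0m^t$. If $k>p$, choose $m=1$ and $H=c_0\delta$. In both cases:

- the curve of $\bar{\mathbb P}$ lies in $\Sigma(t,L)$, by (A.8);
- each $\mathbb P_\omega$ has $\delta_k\le\delta$ and a constant curve, which lies in every $\Sigma(s,L)$;
- $Hm^{1/p}=c_0\delta^{\theta_k(t)}$.

This proves (6) for $c_*$ small enough.

**Proof of (7).** The first inequality in (6) shows that $b$ is a benchmark. If $\delta^{\theta_k(t)}>b(t)$, the second gives $\operatorname{Risk}(\check\psi;s,k,\delta)\ge c_*\delta^{\theta_k(t)}$. This risk is also at least $\operatorname{Risk}_0(\check\psi;s)=c_*b(s)$. Hence it is at least $c_*\max\{b(s),\Phi_k^b(\delta)\}$.

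The upper bound is Theorem 5.1 with $\mathfrak R=0$. The exceptional event contributes at most $N^{-1/2}\le b(s)$ to the risk. ∎

### A.6 Proofs of Corollaries 6.2 and 6.3

For an oracle-adaptive estimator, (6) gives $C_0\ge c_*$ and
$$\delta^{\theta_1(t)}\ge(C_0/c_*)\,b_\circ(t)\quad\Longrightarrow\quad\operatorname{Risk}(\check\psi;s,1,\delta)\ge c_*\delta^{\theta_1(t)}.\tag{A.11}$$

**Corollary 6.2.** The upper bound is (3), and the lower bound $c_*b_\circ(s)$ is in (6). For the remaining term, use the notation of A.4 and set
$$x=2(2\ell+1)\log(2C_0/c_*),\qquad w=w_*-x/\log N.$$
If $w<1/(2\ell+1)$, then $\Lambda(\delta)\le e^{x/2}b_\circ(s)$ and we are done.

Otherwise $t=(1/w-1)/2$ lies in $(0,\ell]$. Equality holds in (A.7), and the ratio there is at least $e^{xw/2}\ge C_0/c_*$. By (A.11), the risk is at least $C_0b_\circ(t)=C_0e^{-x/2}\Lambda(\delta)$. ∎

**Corollary 6.3.** We have $\delta^{\theta_1(t)}\le b_\circ(t)$ exactly when $\gamma\ge\gamma_p(t)$. Otherwise their ratio grows as a power of $N$. The first assertion follows from (5) and (6).

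Suppose $\gamma\ge\gamma_p(t)$ for all $t\le s$. Then only $t>s$ contributes to $\Phi_1^{b_\circ}(\delta)$. Since $\theta_1$ is nondecreasing,
$$\Phi_1^{b_\circ}(\delta)\le\delta^{\theta_1(s)}\le b_\circ(s),$$
and $\hat\psi^{b_\circ}$ attains the oracle rate.

Conversely, suppose $\gamma<\gamma_p(t)$ for some $t\le s$. For large $N$, (A.11) shows that the risk exceeds $b_\circ(t)\ge b_\circ(s)$ by a power of $N$.

Finally, $\gamma_p'(t)$ has the sign of $1+2t-(p-2)t^2$. Thus $\gamma_p$ is increasing for $p\le2$. For $p>2$, it has a unique maximum at $t_p=1/(\sqrt{p-1}-1)$, where
$$\gamma_p(t_p)=\frac p{(1+\sqrt{p-1})^2},\qquad b_\circ(t_p)=N^{-1/(1+\sqrt{p-1})}.$$
Applying the converse with $t=t_p$ completes the proof. ∎

### A.7 Proof of Proposition 6.4

**(a)** Let $\rho$ be the worst-case risk, which we may assume finite. Put $K=\lfloor\delta^{-2/(2s+1)}\rfloor$ and $G_j(a)=G(Ka-j+1)$. Since $s\ge1/2$, we have $\delta K\le1$.

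In all the laws of A.5, $A$ is uniform and $\mathbb E(S_{\hat\eta}\mid A)=(\psi+R)(A)-1/2$. Write $Th=\sum_ih(A_i)f_i$ and $\|\cdot\|_*=(\mathbb E\|\cdot\|_2^2)^{1/2}$. Conditioning on the doses and applying Jensen's inequality gives, for each such law in the model,
$$\|f_0+T(\psi+R-\tfrac12)-\psi\|_*\le\rho.$$
We apply this in three ways.

- Taking $q=1/2$ with exact weights gives $\|f_0-1/2\|_*\le\rho$.
- Taking (A.10), translated to cell $j$, with $m=1/K$ and $H=\delta K/16$, gives $\|TG_j\|_*\le32\rho/(\delta K)$ for every $j$.
- Taking (A.9) with $t=s$ and averaging the square over signs gives $c_0^2K^{-2s}\sum_j\|TG_j-G_j\|_*^2\le4\rho^2$.

For some $j$, therefore,
$$K^{-1/2}\|G\|_2=\|G_j\|_2\le\frac{32\rho}{\delta K}+\frac{2\rho K^{s-1/2}}{c_0}.$$
Hence $\rho\ge c\min(\delta\sqrt K,K^{-s})\ge c\,\delta^{2s/(2s+1)}$.

**(b)** Take (A.10) with $m=\delta$ and $H=1/16$. Then $\psi=1/2$, $\|R\|_2\ge c\sqrt\delta$ and $\|R'\|_2\le C\delta^{-1/2}$. The Poincaré inequality on each cell gives $\|(I-\Pi_j)R\|_2\le C2^{-j}\delta^{-1/2}$.

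Choose $2^j$ of order $(N/\delta)^{1/3}$. The assumed inequality then bounds the distance from $\check\psi$ to $\psi+R$ by
$$N^{o(1)}\sqrt\delta\,(N\delta^2)^{-1/3}=o(\sqrt\delta),$$
because $\gamma<1/2$. The triangle inequality gives the claim. ∎
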